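# A short convergence proof for the analytic center cutting plane method with second-order cone cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the search for a point of a convex set that lies in the unit ball of $\Re^m$ and contains a ball of radius $\varepsilon$. The set is given by an oracle returning strictly feasible, central second-order cone cuts. Oskoorouchi and Goffin bounded the number of cuts used by the analytic center cutting plane method in terms of $m$, $\varepsilon$ and a condition number $\mu\le 1$. We give a short proof of their termination inequality with $\mu$ replaced by $1$. Thus, for a fixed centering tolerance, the method stops after $O(m\varepsilon^{-2}\log(2/\varepsilon))$ cuts. The proof uses neither Jordan algebra nor self-concordance, and it does not depend on how the centers are computed. A separate elementary argument recovers the $O(1)$ bound on the number of Newton steps per cut.

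**Keywords:** analytic center, cutting plane algorithm, second-order cone, strong convexity

## 1 Introduction

A cutting plane method locates a point of a convex set $\mathcal F^*$ by shrinking an outer approximation, called the set of localization. Each test point is either accepted by an oracle or answered with a new constraint. In the analytic center cutting plane method (ACCPM), the test point approximately minimizes the logarithmic barrier of the constraints collected so far.

For linear cuts, the complexity of such methods was studied by Nesterov [9] and by Goffin, Luo, and Ye [4]. Boyd, Vandenberghe, and Skaf [3] give a compact account for exact centers. Oskoorouchi and Goffin [11] analyzed the method with second-order cone cuts (SOCCs). Their work was extended to several simultaneous cuts by Oskoorouchi and Mitchell [12], and to more general cones by Basescu and Mitchell [2], whose bound also depends on the quality of the cuts.

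The main result of [11] is its Theorem 16. For centers computed to tolerance $\theta=1/4$, its proof concludes that the method can add $k$ cuts only if

$$\varepsilon^2\mu\le\frac{5m}{k}\log\Big(1+\frac{k}{4m}\Big), \tag{1}$$

where $\mu\in(0,1]$ is a condition number of the cuts. The argument constructs an optimal restoration direction, bounds the primal potential along it, transfers the bound to the dual potential, and then estimates the Hessian of the barrier in the Jordan algebra of the cone.

In this paper we prove (1) for the same algorithm with $\mu$ replaced by $1$. The cuts need only be central and strictly feasible. For $\theta\le1/4$ this gives $k\le 20m\varepsilon^{-2}\log(2/\varepsilon)$, and every fixed $\theta<1$ gives a bound of the same order.

Inequality (1) is summarized in [11] as $O(m/(\varepsilon^2\mu))$ cuts. Solving (1) for $k$ shows that this notation suppresses a factor $\log(2/(\varepsilon^2\mu))$, so we take (1) as the precise form of the theorem. The bound with no logarithm follows from ours when $\mu\le1/\log(2/\varepsilon)$. For general $\mu$, neither the argument of [11] nor ours gives it.

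Our proof compares each cut with one linear function $\ell$, obtained by linearizing the square root of the determinant of the slack at the center of the ball inside $\mathcal F^*$. This choice removes $\mu$. Moreover, the determinant is the product of $\ell$ and a concave function, so the barrier of the cut is $-\log\ell$ plus a convex function. The potential therefore has a quadratic lower bound on its whole domain. The effect of a new cut, including the centering error, is then found by bounding a function of one variable. This replaces the restoration analysis of [11], and it also avoids the self-concordance estimate used for linear cuts in [3].

The outline of the argument is inherited. Tracking the minimum of the potential, and finishing with a determinant and trace estimate, come from [9, 4] and are also used in [11]. Global quadratic lower bounds are combined with the same estimate in the work of Hazan, Agarwal, and Kale [7] on online optimization. Our contribution is the comparison in Lemma 6 and the proof that results from it.

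Section 2 records the properties of the cone that we need. Section 3 treats approximate analytic centers, Section 4 states the algorithm and bounds the cost of recentering, and Section 5 bounds the number of cuts. The proof of the main result, Theorem 7, uses only Lemmas 1, 3 and 6. It can be read without Sections 3.2 and 4.2.

## 2 Second-order cone: notation and properties

For $s=(\sigma_0;\bar\sigma)\in\Re^p$, the second-order cone $\mathcal S$ is defined by $\sigma_0\ge\|\bar\sigma\|$, and its interior $\mathcal S^\circ$ by strict inequality. The dimension $p\ge1$ may change from one constraint to the next. Let $J=\operatorname{diag}(1,-1,\dots,-1)$ and

$$[w,s]=w^TJs,\qquad \det s=[s,s]=\sigma_0^2-\|\bar\sigma\|^2 .$$

We write $\operatorname{Det}G$ for the determinant of a matrix, and $\|v\|_G=(v^TGv)^{1/2}$. Part (b) of the next lemma is the reverse Cauchy–Schwarz inequality of Aczél [1].

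**Lemma 1** *Let $w\in\mathcal S^\circ$. Then*

*(a) $[w,s]\ge0$ for $s\in\mathcal S$, with strict inequality for $s\in\mathcal S^\circ$;*

*(b) $[w,s]^2\ge\det w\,\det s$ for every $s\in\Re^p$.*

**Proof.** Part (a) follows from the Cauchy–Schwarz inequality. For (b), the quadratic

$$\tau\mapsto\det(s-\tau w)=\tau^2\det w-2\tau[w,s]+\det s$$

has a positive leading coefficient. It is nonpositive where the first coordinate of $s-\tau w$ vanishes, so its discriminant is nonnegative. ■

We also use $\log t\le t-1$ and

$$\beta-\log(1+\beta)=\int_0^\beta\frac{t\,dt}{1+t}\le\frac{\beta^2}{2(1-\rho)}\qquad\text{for }|\beta|\le\rho<1. \tag{2}$$

## 3 Analytic center

Let $s_i(y)=c_i-A_i^Ty$ for $i=0,\dots,k$, and suppose that the open convex set

$$\Omega=\{y\in\Re^m: s_i(y)\in\mathcal S^\circ\text{ for all }i\}$$

is nonempty and bounded. Its potential function is

$$\Phi(y)=-\sum_{i=0}^k\log\det s_i(y),$$

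which is twice the dual potential of [11]. Since $\Phi$ tends to infinity at the boundary of $\Omega$, it attains its minimum. A minimizer is called an *analytic center*.

### 3.1 Approximate centers

For $x,s\in\mathcal S^\circ$, Lemma 1 with $w=Jx$ gives $x^Ts\ge(\det x\det s)^{1/2}$. Hence there are positive numbers $\lambda,\lambda'$ with

$$\lambda+\lambda'=2x^Ts,\qquad\lambda\lambda'=\det x\,\det s.$$

We call them the *eigenvalues of the pair* $(x,s)$.

**Definition 2** *Let $0\le\theta<1$. A point $\bar y\in\Omega$ is a $\theta$-approximate analytic center if there are $x_i\in\mathcal S^\circ$ with $\sum_iA_ix_i=0$ such that the eigenvalues $\lambda_j$ of all the pairs $(x_i,s_i(\bar y))$ satisfy $\sum_j(\lambda_j-1)^2\le\theta^2$.*

This expresses the condition $\|Q_{x^{1/2}}s-e\|_F\le\theta$ of [11, Definition 4] through eigenvalues. Indeed, in the notation of that paper, let $u=x^{1/2}$. The symmetric matrix $Q_u=2uu^T-(\det u)J$ satisfies $Q_ue=x$ and $Q_uJQ_u=(\det x)J$. So $Q_us$ has trace $2x^Ts$ and determinant $\det x\det s$.

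Throughout the paper we put

$$\eta=\frac{\theta}{\sqrt{2(1-\theta)}}.$$

The only property of approximate centers needed for convergence is the usual weak duality bound.

**Lemma 3** *If $\bar y$ is a $\theta$-approximate analytic center, then $\Phi(\bar y)\le\min\Phi+\eta^2$.*

**Proof.** For every $y\in\Omega$,

$$\sum_i\log\big(\det x_i\det s_i(y)\big)\le\sum_i2\log x_i^Ts_i(y)\le\sum_i\big(2x_i^Ts_i(y)-2\big).$$

Since $\sum_iA_ix_i=0$, the right side does not depend on $y$, and so it equals $\sum_j(\lambda_j-1)$. At $y=\bar y$ the left side equals $\sum_j\log\lambda_j$. Subtracting and using (2), we get

$$\Phi(\bar y)-\Phi(y)\le\sum_j(\lambda_j-1-\log\lambda_j)\le\eta^2.\qquad■$$

### 3.2 Computing a center

This subsection is needed only for counting Newton steps. We use the damped Newton method of Nesterov and Nemirovskii [10], and analyze it by factoring the determinant along a line, as in Güler [6].

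Fix $y\in\Omega$ and a direction $d$. For one block, write $s=s_i(y)$ and $h=-A_i^Td$. By Lemma 1(b) there are real numbers $\beta,\beta'$ with sum $2[s,h]/\det s$ and product $\det h/\det s$. Thus

$$\det(cs+\tau h)=(c+\tau\beta)(c+\tau\beta')\det s\qquad\text{for all }c,\tau\in\Re. \tag{3}$$

List these numbers, over all blocks, as $\beta_j$. The line $y+\tau d$ leaves $\Omega$ where a determinant first vanishes. So $y+\tau d\in\Omega$ exactly when all $1+\tau\beta_j$ are positive, and then

$$\Phi(y+\tau d)=\Phi(y)-\sum_j\log(1+\tau\beta_j). \tag{4}$$

In particular,

$$\nabla\Phi(y)^Td=-\sum_j\beta_j,\qquad \|d\|_y^2:=d^T\nabla^2\Phi(y)d=\sum_j\beta_j^2.$$

The Hessian is positive definite because $\Omega$ contains no line.

**Lemma 4** *Let $d=-\nabla^2\Phi(y)^{-1}\nabla\Phi(y)$ and $\nu=\|d\|_y$. The damped Newton step to $y+d/(1+\nu)$ stays in $\Omega$ and reduces $\Phi$ by at least $\nu^2/(2(1+\nu))$. If $\nu\le\theta<1$, then $y$ is a $\theta$-approximate analytic center.*

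**Proof.** Here $\sum_j\beta_j=\sum_j\beta_j^2=\nu^2$. The first claim follows from (4) and (2), with $\tau=1/(1+\nu)$ and $\rho=\nu/(1+\nu)$.

For the second claim, define in each block

$$x_i=\frac{J\big((1-\beta-\beta')s+h\big)}{\det s}.$$

This block contributes $2A_iJs/\det s$ to $\nabla\Phi(y)$. Differentiating this expression along $d$ shows that

$$2\sum_iA_ix_i=\nabla\Phi(y)+\nabla^2\Phi(y)d=0.$$

Also $2x_i^Ts=(1-\beta)+(1-\beta')$, and (3) gives $\det x_i\det s=(1-\beta)(1-\beta')$. Both are positive when $\nu<1$, so $x_i\in\mathcal S^\circ$. Definition 2 now holds with $\lambda_j=1-\beta_j$. ■

Hence, for $0<\theta<1$, at most $4\theta^{-2}(\Phi(y)-\min\Phi)$ damped Newton steps lead from $y$ to a $\theta$-approximate analytic center.

## 4 The analytic center cutting plane method

### 4.1 The algorithm

We work under two assumptions.

**Assumption 1** *The convex set $\mathcal F^*$ lies in the unit ball of $\Re^m$ and contains a closed ball with center $z$ and radius $\varepsilon\in(0,1)$.*

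**Assumption 2** *At a test point $\bar y\notin\mathcal F^*$ the oracle returns a matrix $A$ such that $A^T(\bar y-y)\in\mathcal S$ for all $y\in\mathcal F^*$. This central cut is strictly feasible, that is, $A^Tu\in\mathcal S^\circ$ for some unit vector $u$.*

Both follow from the assumptions of [11]. There the columns of each cut matrix $A_i$ are also scaled to have largest norm one, and it is assumed that

$$\mu=\min_i\ \max\{\det(A_i^Tu):A_i^Tu\in\mathcal S,\ \|u\|\le1\}>0.$$

Positivity of $\mu$ gives strict feasibility. The scaling gives $\mu\le1$, because $\det(A_i^Tu)$ is at most the square of the first coordinate of $A_i^Tu$.

Let $\Omega_k$ and $\Phi_k$ denote the set and the potential defined by the slacks $s_0,\dots,s_k$ below.

**Algorithm 1** *Fix $\theta\in[0,1)$. Let $s_0(y)=(1;y)$, so that $\Omega_0$ is the open unit ball, and let $k=0$.*

**Step 1.** *Find a $\theta$-approximate analytic center $\bar y^k$ of $\Omega_k$.*

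**Step 2.** *If $\bar y^k\in\mathcal F^*$, stop. Otherwise obtain $A_{k+1}$ from the oracle and put $s_{k+1}(y)=A_{k+1}^T(\bar y^k-y)$.*

**Step 3.** *Increase $k$ by one and return to Step 1.*

Every $\Omega_k$ contains $z$. Indeed $\|z\|\le1-\varepsilon$, and for $i\ge1$, with $u$ as in Assumption 2,

$$s_i(z)=s_i(z+\varepsilon u)+\varepsilon A_i^Tu\in\mathcal S+\mathcal S^\circ=\mathcal S^\circ .$$

### 4.2 Recentering

We use the dual warm start of [11], which follows ideas of Mitchell and Todd [8] and Goffin and Vial [5]. Write $\bar y=\bar y^k$, and let $\|\cdot\|_{\bar y}$ be the norm given by the Hessian of $\Phi_k$. Let $d$ attain

$$D=\max\{\det(-A_{k+1}^Td):-A_{k+1}^Td\in\mathcal S,\ \|d\|_{\bar y}\le1\}.$$

Assumption 2 gives $D>0$. The next result is the $O(1)$ bound of [11, Theorem 12], for the step length of Lemma 4. As in that paper, the count does not include the computation of $d$. We do not claim that a single step suffices.

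**Theorem 5** *Let Assumptions 1 and 2 hold, and fix $\theta,\alpha\in(0,1)$. Then $y^+=\bar y+\alpha d$ lies in $\Omega_{k+1}$, and*

$$\Phi_{k+1}(y^+)-\min\Phi_{k+1}\le4\eta^2+\log\frac{27}{\alpha^2(1-\alpha^2)}.$$

*Hence the number of damped Newton steps from $y^+$ to a $\theta$-approximate analytic center of $\Omega_{k+1}$ is bounded in terms of $\theta$ and $\alpha$ alone.*

**Proof.** The numbers $\beta_j$ of the direction $d$ satisfy $\sum_j\beta_j^2\le1$. So $\bar y\pm\alpha d\in\Omega_k$, and $y^+\in\Omega_{k+1}$ because $D>0$. By (4),

$$\Phi_k(\bar y+\alpha d)+\Phi_k(\bar y-\alpha d)-2\Phi_k(\bar y)=-\log\prod_j(1-\alpha^2\beta_j^2)\le-\log(1-\alpha^2).$$

Lemma 3 gives $\Phi_k(\bar y-\alpha d)\ge\Phi_k(\bar y)-\eta^2$. Therefore

$$\Phi_{k+1}(y^+)\le\Phi_k(\bar y)+\eta^2-\log\big(\alpha^2(1-\alpha^2)D\big). \tag{5}$$

Now take any $y\in\Omega_{k+1}$. Let $\beta_j>-1$ be the numbers of the direction $y-\bar y$ for $\Phi_k$, and let $t=\|y-\bar y\|_{\bar y}>0$. Using Lemma 3, (4), and the inequality $(1+\beta/3)^3\ge(1+\beta)(1+\beta^2/27)$, we get

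$$3\Phi_k(\bar y)-3\eta^2\le3\Phi_k\Big(\bar y+\frac{y-\bar y}{3}\Big)\le2\Phi_k(\bar y)+\Phi_k(y)-\log\Big(1+\frac{t^2}{27}\Big).$$

By homogeneity $\det s_{k+1}(y)\le t^2D$. Thus

$$\Phi_{k+1}(y)\ge\Phi_k(\bar y)-3\eta^2-\log(27D).$$

Subtracting this from (5) proves the bound, and Lemma 4 gives the step count. ■

## 5 Convergence analysis

We first attach a linear function to each cut. It depends on the unknown point $z$ and is used only in the analysis.

**Lemma 6** *Under Assumptions 1 and 2, for each cut $i\ge1$ there is a unit vector $a_i$ such that, on $\Omega_i$,*

*(a) $\displaystyle\frac{\det s_i(y)}{\det s_i(z)}\le\frac{\big(a_i^T(\bar y^{i-1}-y)\big)^2}{\varepsilon^2}$;*

*(b) the function $-\log\det s_i(y)-\frac18(a_i^Ty)^2$ is convex.*

**Proof.** We omit the indices. The vector $AJs(z)$ is nonzero, since its inner product with $\bar y-z$ is $\det s(z)>0$. Let $w\in\mathcal S^\circ$ be the positive multiple of $s(z)$ for which $a=AJw$ is a unit vector. Put

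$$\ell(y)=a^T(\bar y-y)=[w,s(y)],\qquad P(y)=\ell(y)^2-\det w\,\det s(y).$$

By Lemma 1(a), $\ell>0$ on $\Omega_i$ and $\ell(z)-\varepsilon=\ell(z+\varepsilon a)\ge0$. By Lemma 1(b), $P$ is a positive semidefinite quadratic form in $\bar y-y$. Also $P(z)=0$, because $w$ is a multiple of $s(z)$. Hence

$$\frac{\det s(y)}{\det s(z)}=\frac{\ell(y)^2-P(y)}{\ell(z)^2}\le\frac{\ell(y)^2}{\varepsilon^2},$$

which is (a). For (b), write

$$-\log\det s=\log\det w-\log\ell-\log\Big(\ell-\frac P\ell\Big).$$

The function $P/\ell$ is convex, being the composition of an affine map with the convex function $(v,t)\mapsto\|v\|^2/t$, $t>0$. So $\ell-P/\ell$ is positive and concave, and $-\log(\ell-P/\ell)$ is convex.

Next, $\ell<2$ because $y$ and $\bar y$ lie in the open unit ball. Since $-\log t-t^2/8$ is convex on $(0,2)$, the function $-\log\det s-\ell^2/8$ is convex. Finally, $\ell(y)^2$ differs from $(a^Ty)^2$ by an affine function. ■

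We can now bound the number of cuts.

**Theorem 7** *Let Assumptions 1 and 2 hold, let $0\le\theta<1$, and put $\kappa=\exp(2\eta-1)$. If Algorithm 1 adds $k\ge1$ cuts, then*

$$k\le\log\frac1\varepsilon+\frac{9\kappa m}{\varepsilon^2}\log\Big(1+\frac{k}{8m}\Big). \tag{6}$$

*In particular, if $\theta\le1/4$, then*

$$\varepsilon^2\le\frac{5m}{k}\log\Big(1+\frac{k}{4m}\Big), \tag{7}$$

*and the algorithm finds a point of $\mathcal F^*$ after at most $20m\varepsilon^{-2}\log(2/\varepsilon)$ cuts.*

**Proof.** For $0\le i\le k$, let $y^i$ minimize $\Phi_i$, and define

$$\Delta_i=\Phi_i(z)-\Phi_i(y^i)\ge0,\qquad G_i=I+\frac18\sum_{j=1}^ia_ja_j^T.$$

Since $\|z\|\le1-\varepsilon$, we have $\Delta_0=-\log(1-\|z\|^2)\le\log(1/\varepsilon)$.

The function $\Phi_0(y)-\|y\|^2=\sum_{n\ge2}\|y\|^{2n}/n$ is convex. By Lemma 6(b), so is $\Phi_i(y)-\|y\|_{G_i}^2$. As $\nabla\Phi_i(y^i)=0$, it follows that

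$$\Phi_i(y)\ge\Phi_i(y^i)+\|y-y^i\|_{G_i}^2\qquad\text{for all }y\in\Omega_i. \tag{8}$$

In particular, Lemma 3 gives $\|\bar y^i-y^i\|_{G_i}\le\eta$.

For $i\ge1$ let $r_i=(a_i^TG_{i-1}^{-1}a_i)^{1/2}\le1$ and $t=\|y^i-y^{i-1}\|_{G_{i-1}}$. By the Cauchy–Schwarz and triangle inequalities, $|a_i^T(\bar y^{i-1}-y^i)|\le r_i(t+\eta)$. Therefore (8) and Lemma 6(a) give

$$\begin{aligned}
\Delta_i-\Delta_{i-1}&=\Phi_{i-1}(y^{i-1})-\Phi_{i-1}(y^i)+\log\frac{\det s_i(y^i)}{\det s_i(z)}\\
&\le-t^2+\log\frac{r_i^2(t+\eta)^2}{\varepsilon^2}\\
&\le\log\frac{\kappa r_i^2}{\varepsilon^2}\ \le\ \frac{\kappa r_i^2}{\varepsilon^2}-1 .
\end{aligned}$$

The second inequality uses $2\log(t+\eta)-t^2\le2(t+\eta-1)-t^2\le2\eta-1$. Summing over $i$ and using $\Delta_k\ge0$, we obtain

$$k\le\log\frac1\varepsilon+\frac{\kappa}{\varepsilon^2}\sum_{i=1}^kr_i^2.$$

The last sum is bounded in the standard way. We have $\operatorname{Det}G_i=(1+r_i^2/8)\operatorname{Det}G_{i-1}$, and $\log(1+r_i^2/8)\ge r_i^2/9$ because $r_i\le1$. The arithmetic-geometric mean inequality for the eigenvalues of $G_k$ then gives

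$$\frac19\sum_{i=1}^kr_i^2\le\log\operatorname{Det}G_k\le m\log\frac{\operatorname{tr}G_k}{m}=m\log\Big(1+\frac{k}{8m}\Big).$$

This proves (6).

It remains to evaluate the constants for $\theta\le1/4$. In this case $\eta^2\le1/24$, so $9\kappa<5$. Moreover,

$$\varepsilon^2\log\frac1\varepsilon\le\frac12\le\frac{5}{8/k+2/m}\le5m\log\frac{1+k/(4m)}{1+k/(8m)},$$

where the last step uses $\log v\ge1-1/v$. Multiplying (6) by $\varepsilon^2$ and inserting these bounds gives (7).

Finally, put $x=k/m$ and $C=5/\varepsilon^2$. By (7) and the tangent bound for the logarithm at $C/2$,

$$x\le C\log(1+x/4)\le C\log(C/2)+2+x/2-C.$$

Since $C>2$, we conclude that $x\le2C\log(C/2)\le20\varepsilon^{-2}\log(2/\varepsilon)$. ■

Because $\mu\le1$, inequality (7) implies the termination inequality (1) of Oskoorouchi and Goffin.

## References

[1] J. Aczél, *Some general methods in the theory of functional equations in one variable. New applications of functional equations* (in Russian), Uspekhi Matematicheskikh Nauk, 11(3) (1956), pp. 3–68.

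[2] V. L. Basescu and J. E. Mitchell, *An analytic center cutting plane approach for conic programming*, Mathematics of Operations Research, 33 (2008), pp. 529–551.

[3] S. Boyd, L. Vandenberghe, and J. Skaf, *Analytic center cutting-plane method*, Notes for EE364b, Stanford University, April 2008.

[4] J.-L. Goffin, Z.-Q. Luo, and Y. Ye, *Complexity analysis of an interior cutting plane method for convex feasibility problems*, SIAM Journal on Optimization, 6 (1996), pp. 638–652.

[5] J.-L. Goffin and J.-P. Vial, *Multiple cuts in the analytic center cutting plane method*, SIAM Journal on Optimization, 11 (2000), pp. 266–288.

[6] O. Güler, *Hyperbolic polynomials and interior point methods for convex programming*, Mathematics of Operations Research, 22 (1997), pp. 350–377.

[7] E. Hazan, A. Agarwal, and S. Kale, *Logarithmic regret algorithms for online convex optimization*, Machine Learning, 69 (2007), pp. 169–192.

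[8] J. E. Mitchell and M. J. Todd, *Solving combinatorial optimization problems using Karmarkar's algorithm*, Mathematical Programming, 56 (1992), pp. 245–284.

[9] Y. Nesterov, *Complexity estimates of some cutting plane methods based on the analytic barrier*, Mathematical Programming, 69 (1995), pp. 149–176.

[10] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[11] M. R. Oskoorouchi and J.-L. Goffin, *An interior point cutting plane method for convex feasibility problem with second-order cone inequalities*, GERAD report G-2003-26, April 2003. Journal version: Mathematics of Operations Research, 30 (2005), pp. 127–149. Statements and numbering cited here are those of the report.

[12] M. R. Oskoorouchi and J. E. Mitchell, *A second-order cone cutting surface method: complexity and application*, Computational Optimization and Applications, 43 (2009), pp. 379–409.
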